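# Sharp Limits of Arrow Separation by Higher-Order Cumulants in Bivariate Latent-Source Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine where truncated cumulants fail to separate the two arrows of a bivariate linear non-Gaussian model when both arrows have the same number $m\ge1$ of middle sources. At order $2m+2$, the failure set for models with distinct slopes and nonzero source cumulants is known to have codimension one. We show that its closure has exactly two irreducible components. One comes from middle sources that load on only one variable. The other has codimension $m(m+1)/2$ and is detected by an explicit interpolation criterion. Gamma sources realize this second failure for arbitrary distinct positive slopes. Hence $2m+3$ is the least order that separates all models with distinct nonzero slopes and nonzero source cumulants.

At every order, we list all irreducible components of the intersection of the two complex image varieties, with their codimensions. For fixed distinct nonzero slopes, and source cumulants with bounded density and support, we obtain the sharp exponent for the probability of near-compatibility. If separation must survive Gaussian noise of arbitrary size, the least order that succeeds on an open set is $m+3$.

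## 1 Introduction

Covariances cannot orient the link between two variables that share unobserved shocks. When the shocks are independent and non-Gaussian, higher-order information often can [Shimizu et al., 2006, Hoyer et al., 2008]. Most finite-order guarantees are generic, meaning that they discard an algebraic set of parameters. Their value depends on which models that set contains and how many lie near it.

This paper computes the discarded set in the axis-normalized model of CausalSmith [2026]. That work excludes the opposite arrow generically at order $2m+2$, and over real parameters at order $2m+1$ when $m\ge3$. It also shows that the exceptional closure at order $2m+2$ has codimension one. We determine how far the genericity restriction can be removed and how far the codimension can be raised.

**Econometric target and decision.** A researcher fixes $m$, observes the population cumulants through order $L$, and rejects an arrow if it cannot reproduce them. We study the cumulant vectors for which neither arrow is rejected.

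**Contributions.** Theorem 1 replaces genericity at order $2m+2$ by a checkable condition. Suppose that the slopes are distinct and nonzero and that the top-order source cumulants are nonzero. Then the cumulant vector lies in the opposite image variety exactly when certain ratios of source cumulants are interpolated by low-degree forms.

The main result, Theorem 2, decomposes the intersection of the two image varieties at every order. The components are indexed by the number of loading directions in which the two representations differ, and one inequality decides which numbers occur. At order $2m+2$, the exceptional closure of CausalSmith [2026] consists of two of them. Once every middle source is required to load on both variables, the codimension is exactly $m(m+1)/2$.

Theorem 3 constructs such exceptions from gamma sources. It shows that order $2m+2$ does not suffice even when all slopes and all source cumulants are positive. Theorem 4 turns the codimensions into sharp probability exponents for fixed slopes. Theorem 5 finds the lowest order at which an open set of models stays separated under arbitrary Gaussian noise.

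Besides CausalSmith [2026], the closest works are Schkoda et al. [2024] and Chen et al. [2025]. The rank conditions of Schkoda et al. already give generic separation at order

$$L_0(m)=m+\left\lceil \frac{1+\sqrt{8m+17}}2\right\rceil ,$$

and Cai and Hara [2026] build on them. Chen et al. orient the edge with a Hankel matrix of order-$(2m+3)$ cumulants. The sufficiency of these two orders is due to those authors. We add the structure of the failure set and the necessity of the second order.

*Table 1: Comparison with the closest results.*

| Work | Order | Conclusion | Description of the failures |
|---|---|---|---|
| Schkoda et al. [2024] | $L_0(m)$ | generic rank separation | contained in a proper algebraic set |
| Chen et al. [2025] | $2m+3$ | Hankel rank test | no lower bound on the order is used |
| CausalSmith [2026] | $2m+2$; also $2m+1$ if $m\ge3$ | generic exclusion | largest component at order $2m+2$ has codimension one |
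| This paper | every $L$ | decomposition and order lower bounds | all components and codimensions |

**A one-middle-slot interpretation.** Let $G_1,G_4,G_5$ be independent centered gamma variables with unit scale and shapes $1,4,5$. Set

$$X=5G_4+2G_5,\qquad Y=G_4+4G_5+6G_1 .$$

This is a model $X\to Y$ with one confounder, and every source cumulant of order at least two is positive. Nevertheless, $(X,Y)$ and $(Y,X)$ have the same moments through order four. No rule based on those moments can orient the edge.

The proofs rest on classical apolarity [Iarrobino and Kanev, 1999]. Each image variety is a cone over a secant variety of a rational normal scroll, so its own dimension is classical [Catalano-Johnson, 1996]. The contraction matrix in Lemma 2 is the one used by CausalSmith [2026]. The gamma construction adapts principal representations of moment sequences [Karlin and Studden, 1966]; moment matching of this kind is familiar from mixture lower bounds [Wu and Yang, 2020]. Theorem 4 uses a net argument in the style of Rudelson and Vershynin [2009]. Theorem 5 draws on the existence of open sets of binary forms of maximal real rank [Comon and Ottaviani, 2012, Blekherman, 2015].

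## 2 Setup and assumptions

### 2.1 The algebraic theorem domain

Fix $m\ge1$ and $L\ge2$, and put $n=m+2$. The forward and reverse loadings are

$$u_0=(1,\gamma),\quad u_j=(1,\rho_j),\quad u_{m+1}=(0,1),$$

$$v_0=(1,0),\quad v_j=(\sigma_j,1),\quad v_{m+1}=(\delta,1),$$

where $1\le j\le m$.

Let $R_r$ be the space of complex forms of degree $r$ in $x,y$. Let $V$ be the space of complex vectors $t=(t_{r,a})$ with $2\le r\le L$ and $0\le a\le r$. We regard $t$ as a linear functional by setting $t(x^{r-a}y^a)=t_{r,a}$. A forward parameter $(\gamma,\rho,c)$ *represents* $t$ if

$$t(p)=\sum_{j=0}^{m+1}c_{jr}\,p(u_j)\qquad(p\in R_r,\ 2\le r\le L).\tag{1}$$

Reverse parameters $(\delta,\sigma,d)$ are treated in the same way, with $v_j$ and $d_{jr}$.

**Definition 1 (Image varieties and generic parameters).** The varieties $C^{\rm right}$ and $C^{\rm left}$ are the Zariski closures in $V$ of the vectors with a forward, respectively reverse, representation. Following CausalSmith [2026], a parameter is *generic* if its $m+1$ slopes are distinct, its direct slope ($\gamma$ or $\delta$) is nonzero, and all its weights are nonzero.

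Put $\Delta(j)=j(j+1)/2$ for $j\ge0$, and $\Delta(j)=0$ for $j<0$. Throughout,

$$h=L-m-1,\qquad N=\Delta(h).$$

Thus $L\ge L_0(m)$ exactly when $N\ge n$.

**Definition 2 (Apolar notation).** For a homogeneous ideal $I$, let $I^\perp$ be the space of $t\in V$ that vanish on the forms in $I$ of degrees $2,\dots,L$. Put

$$\mathcal A(t)=\{q\in R_n:\ t\in(q)^\perp\}.$$

The *annihilator* of $n$ distinct directions is the form of degree $n$ that vanishes on them. It is unique up to a scalar.

### 2.2 Probabilistic interpretation

Suppose that $(X,Y)=\sum_j u_jS_j$, where the sources are independent and centered and have finite $L$th moments. Then (1) holds with $c_{jr}=\operatorname{Cum}_r(S_j)$, and $t_{r,a}$ is the joint cumulant of $r-a$ copies of $X$ and $a$ copies of $Y$.

The next two assumptions are imposed only where they are named.

**Assumption 1 (Two-sided loadings).** The $m+1$ slopes are distinct and nonzero.

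We call such a parameter *two-sided*. A zero $\rho_j$ would mean that a middle source has no total effect on $Y$. Definition 1 allows this, while Assumption 1 does not.

**Assumption 2 (Nonzero top cumulants).** $c_{jL}\ne0$ for every $j$.

### 2.3 The real-feasibility bridge

**Definition 3 (Feasible twins).** A real parameter is *feasible* if its slopes are distinct, its direct slope is nonzero, and the weights of each source are the cumulants of a centered non-Gaussian law with finite $L$th moment. A vector $t$ is a *feasible twin* if it has a feasible representation for each arrow.

**Definition 4 (Robust separation).** A *noisy reverse model* is a feasible reverse model plus an independent centered Gaussian vector with arbitrary covariance. A feasible forward parameter is *robustly separated at order $L$* if, for every $s\ge0$, adding independent $\mathcal N(0,sI)$ noise to it gives cumulants through order $L$ that no noisy reverse model has.

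## 3 Main results

We begin at the order used by CausalSmith [2026].

**Theorem 1 (Exact criterion).** *Let $L=K=2m+2$. Let $t$ be represented by a forward parameter that satisfies Assumptions 1 and 2.*

- ***(Criterion.)*** *We have $t\in C^{\rm left}$ if and only if, for each $i=1,\dots,m$, there is $g_i\in R_i$ with*

$$c_{j,K-i}/c_{jK}=g_i(u_j)\qquad(0\le j\le m+1).\tag{2}$$

*In particular, $t$ has no reverse representation when (2) fails.*

- ***(Real converse.)*** *If the parameter is real, the $c_{jK}$ share one sign, and (2) holds, then $t$ has a real two-sided reverse representation.*
- ***(Common shape.)*** *Suppose that $c_{jr}=\alpha_j\lambda_j^r\kappa_r$ with $\kappa_{K-1}\ne0$. Then (2) holds if and only if the points $\lambda_ju_j$ lie on one affine line.*

Given the slopes and top cumulants, (2) imposes $\sum_{i=1}^m(m+1-i)=m(m+1)/2$ independent linear conditions. For $m=1$ it is the single equation

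$$\frac{c_{03}}{c_{04}}-\frac{c_{13}}{c_{14}}=(\gamma-\rho_1)\,\frac{c_{23}}{c_{24}} .$$

To treat all orders, we sort compatible vectors by the number $k$ of forward directions that the reverse representation does not share.

**Definition 5 (Compatibility strata).** Let $Z_0$ be the union of the spaces $(q)^\perp$ over nonzero $q\in xyR_{n-2}$. For $1\le k\le n$, let $Z_k$ be the Zariski closure of the union of the spaces $(gA,gB)^\perp$, where

$$0\ne g\in R_{n-k},\qquad A\in xR_{k-1},\qquad B\in yR_{k-1},$$

and $A,B$ are coprime.

By Lemma 1 below, $Z_0$ is the closure of the image of the forward parameters with $\rho_1=0$. It is the common-axis family from which CausalSmith [2026] obtains codimension one. At the other extreme, $Z_n$ comes from pairs of representations with no common direction.

**Definition 6 (Exceptional sets).** Let $E_{m,L}$ be the set of vectors that have a generic representation for one arrow and some representation for the other. Let $E^+_{m,L}$ be the subset for which the generic representation can be taken two-sided.

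The set $E_{m,2m+2}$ is the exceptional locus of CausalSmith [2026]. Bars below denote Zariski closure.

**Theorem 2 (Components at every order).** *If $L<L_0(m)$, then $C^{\rm right}=C^{\rm left}=V$. If $L\ge L_0(m)$, then both varieties have codimension $N-m-1$ in $V$, and the following hold.*

- ***(Components.)*** *The irreducible components of $C^{\rm right}\cap C^{\rm left}$ are exactly the $Z_k$, $0\le k\le n$, for which*

$$\Delta(h-k)\ge n-k.\tag{3}$$

*They are pairwise distinct. The codimension of such a $Z_k$ in either image variety is*

$$\chi_k=N-\Delta(h-k)-k+1.\tag{4}$$

- ***(Real attainment.)*** *Feasible twins are Zariski dense in every component.*
- ***(Exceptional closure.)*** *If $L\le2m+2$, then*

$$\overline{E_{m,L}}=Z_0\cup Z_n,\qquad \overline{E^+_{m,L}}=Z_n,$$

*with $\chi_0=1$ and $\chi_n=N-m-1$. If $L\ge2m+3$, then $\overline{E_{m,L}}=Z_0$ and $E^+_{m,L}$ is empty.*

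At $L=2m+2$, condition (3) selects $k=0,\dots,m-1$ and $k=n$, and $\chi_n=m(m+1)/2$. So for $m\ge2$, the only codimension-one component at this order is the one produced by zero slopes. From order $2m+3$ onward, all $m+3$ strata are components. For $m=3$ the theorem gives:

| $L$ | Indices $k$ | Codimensions $\chi_k$ |
|---|---|---|
| 7 | 0, 5 | 1, 2 |
| 8 | 0, 1, 2, 5 | 1, 4, 6, 6 |
| 9 | 0, 1, 2, 3, 4, 5 | 1, 5, 8, 10, 11, 11 |

Despite its high codimension, $Z_n$ contains a natural family of models. In this family, each shock is divided between $X$ and $Y$ in fixed shares.

**Theorem 3 (Gamma twins and the minimal order).** *Let $0<z_0<\dots<z_m<z_{m+1}=1$, and let $\alpha_0,\dots,\alpha_{m+1}>0$.*

- ***(Construction.)*** *There are $0=z'_0<\dots<z'_{m+1}<1$ and $\alpha'_j>0$ such that*

$$\sum_j(1-z_j,\ z_j)\,\Gamma_j\qquad\text{and}\qquad\sum_j(1-z'_j,\ z'_j)\,\Gamma'_j$$

*have the same cumulants through order $2m+2$. Here $\Gamma_j,\Gamma'_j$ are independent centered unit-scale gamma variables with shapes $\alpha_j,\alpha'_j$. The first sum is a forward model and the second is a reverse model. Both are feasible, generic and two-sided.*

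- ***(Minimal order.)*** *The least $L$ at which no generic two-sided forward parameter shares its cumulants with a reverse parameter is $2m+3$. The same is true if both parameters must be feasible.*

The forward slopes $z_j/(1-z_j)$ can be any distinct positive numbers. Order $2m+2$ therefore cannot be repaired by keeping the slopes apart.

The next theorem measures how often a model is close to the opposite arrow.

**Theorem 4 (Near-compatibility).** *Fix $L\ge L_0(m)$ and real forward slopes that satisfy Assumption 1. Let the real weight vector $c$ be random, with bounded density and bounded support, and let $t$ be given by (1). Put*

$$P(\varepsilon)=\Pr\{\operatorname{dist}(t,C^{\rm left})\le\varepsilon\},\qquad \beta=\min\{h,\ N-m-1\}.$$

*The following hold as $\varepsilon\downarrow0$, with constants that depend on $m$, $L$, the slopes and the law of $c$.*

- ***(Unrestricted weights.)*** *$P(\varepsilon)=O(\varepsilon^\beta\log^{m+1}(1/\varepsilon))$. The logarithm can be dropped if $h\ne N-m-1$.*
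- ***(Top cumulants bounded away from zero.)*** *Suppose that all $|c_{jL}|$ are bounded away from zero. If $L\le2m+2$, then $P(\varepsilon)=O(\varepsilon^{N-m-1})$. If $L\ge2m+3$, then $P(\varepsilon)=0$ for small $\varepsilon$.*
- ***(Sharpness.)*** *Each of the two exponents is attained, under its hypotheses, by the uniform law on a suitable ball of feasible weights. The lower bound holds even when distance is measured to the cumulants of feasible reverse parameters.*

Below order $L_0(m)$, neither arrow imposes a polynomial equation on the cumulants. Reality of the slopes can still exclude an arrow, down to a sharp limit.

**Theorem 5 (Lowest robust order).** *Fix real forward slopes that satisfy Assumption 1. If $L\le m+2$, the robustly separated weight vectors lie in a Lebesgue-null set. If $L\ge m+3$, they contain a nonempty open set.*

## 4 Discussion and extensions

### 4.1 Interpretation

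For two-sided models, the results divide the orders into four ranges.

| Order | Conclusion |
|---|---|
| $L\le m+2$ | Almost every model is matched by a noisy reverse model once enough Gaussian noise is added. |
| $m+3\le L<L_0(m)$ | The image varieties fill $V$, but an open set of models is robustly separated. |
| $L_0(m)\le L\le2m+2$ | $\overline{E^+_{m,L}}$ is irreducible of codimension $N-m-1$. |
| $L\ge2m+3$ | $E^+_{m,L}$ is empty. |

The results also change the comparison between recovering slopes and excluding an arrow. Two forward supports share the vertical direction, so their union has at most $2m+3$ directions. By Lemma 1(a), order $2m+2$ therefore determines the slope set of every generic parameter within a given arrow. Excluding the other arrow for every generic two-sided parameter takes one more order.

### 4.2 Limitations and future work

All statements concern population cumulants and the same $m$ for both arrows. Theorem 2 describes sets and does not compute intersection multiplicities. The real representation in Theorem 1 is not asserted to be feasible.

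Theorem 4 identifies exponents, and its constants may deteriorate quickly with $m$. It also keeps the slopes fixed. If a slope can approach zero, the codimension-one component matters again. The lower bound in Theorem 5 uses noise to remove the moment inequalities on the sources, so it makes no claim about noiseless models. Converting Theorem 4 into power bounds for a finite-sample test is left open.

## Appendices

## A Auxiliary lemmas

**Lemma 1 (Apolarity).**

(a) *Evaluations at up to $r+1$ distinct directions are linearly independent on $R_r$.*

(b) *If $q$ annihilates $n$ distinct directions, then $(q)^\perp$ consists of the vectors of the form (1) with those directions as loadings. The weights can be taken real if $t$ and the directions are real.*

(c) *If nonzero $q,q'\in R_n$ have a greatest common divisor of degree $n-k$, then $(q,q')^\perp$ has codimension $2N-\Delta(h-k)$ in $V$. In particular, $(q)^\perp$ has codimension $N$.*

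(d) *A vector $t$ has a forward representation if and only if $\mathcal A(t)$ contains a squarefree multiple of $x$. It lies in $C^{\rm right}$ if and only if $\mathcal A(t)$ contains a nonzero multiple of $x$. The reverse statements hold with $y$. The sets $C^{\rm right}$, $C^{\rm left}$ and $Z_0$ are closed and irreducible.*

*Proof.* For (a), a product of $r$ linear forms can be made to vanish at all the given directions but one.

For (b), the forms of degree $r$ in $(q)$ are those that vanish at the $n$ directions. The functionals that vanish on these forms are therefore the linear combinations of the evaluations. Taking real parts gives real weights.

For (c), write $q=gA$ and $q'=gB$ with $A,B$ coprime of degree $k$. For $1\le i\le h$, the map $(p,p')\mapsto pq+p'q'$ on $R_{i-1}^2$ has kernel $\{(Bf,-Af):f\in R_{i-1-k}\}$. So the ideal has dimension $2i-(i-k)_+$ in degree $n+i-1$. Sum over $i$.

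The first claim in (d) follows from (b), after adding directions of weight zero if some slopes coincide. By (c), the pairs $([q],t)$ with $t\in(q)^\perp$ form a vector bundle over $\mathbb P(xR_{n-1})$. This bundle is irreducible. Its image in $V$ is closed because the base is projective. The part over squarefree $q$ is dense, so the image is $C^{\rm right}$. The same argument applies over $\mathbb P(yR_{n-1})$ and $\mathbb P(xyR_{n-2})$. ∎

Given distinct directions $u_0,\dots,u_{n-1}$ and weights $c$, let $M(c)$ be the $N\times n$ matrix with row blocks $M_1,\dots,M_h$, where

$$M_i(c)\,e=\Big(\sum_j c_{j,n+i-1}\,e_j\,p(u_j)\Big)_p$$

and $p$ runs over the $i$ monomials of degree $i-1$. Write $\operatorname{ev}(q)=(q(u_j))_j$.

**Lemma 2 (Contraction).** *If $t$ is given by (1) and $q\in R_n$, then $q\in\mathcal A(t)$ if and only if $M(c)\operatorname{ev}(q)=0$. Under Assumption 1, the map $\operatorname{ev}:yR_{n-1}\to\mathbb C^n$ is an isomorphism, and $t\in C^{\rm left}$ if and only if $\ker M(c)\ne0$.*

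*Proof.* The entries of $M(c)\operatorname{ev}(q)$ are the numbers $t(qp)$. Under Assumption 1, the form $y$ vanishes at no $u_j$, so Lemma 1(a) gives the isomorphism. Now apply Lemma 1(d). ∎

**Lemma 3 (Prescribed kernels).** *Let $N\ge n$, and let $k$ satisfy (3). If $e\in\mathbb C^n$ has exactly $k$ nonzero entries, then some weight vector $c$ gives $\ker M(c)=\mathbb Ce$. The weights can be taken real if $e$ and the directions are real.*

*Proof.* Different blocks involve different weights, so we may choose each block separately. By Lemma 1(a), block $i$ can impose either of the following conditions on a kernel vector $f$.

- *Vanishing.* For a set $J$ with $|J|\le i$, take weight one on $J$ and zero elsewhere. The block then says that $f|_J=0$.
- *Proportionality.* For $J\subseteq\operatorname{supp}e$ with $|J|=i+1$, the evaluations indexed by $J$ satisfy one relation $(w_j)_{j\in J}$ on $R_{i-1}$, unique up to a scalar, and every $w_j$ is nonzero. Take weights $w_j/e_j$ on $J$ and zero elsewhere. The block then says that $f|_J\in\mathbb C\,e|_J$.

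Blocks that are not used below get weight zero.

If $k=0$, the vanishing conditions can cover all coordinates, because $1+\dots+h\ge n$.

If $0<k<n$, then (3) forces $h>k$. When $k\ge2$, use block $k-1$ to impose proportionality on $\operatorname{supp}e$. Use blocks $k+1,\dots,h$ to make the other $n-k$ coordinates vanish. Their sizes sum to at least $\Delta(h-k)\ge n-k$.

If $k=n$ and $h\ge n-1$, block $n-1$ imposes proportionality on all coordinates. If $k=n$ and $h<n-1$, impose proportionality with block $i$ on the integer interval $[\Delta(i-1),\Delta(i)]$. Replace this interval by $[n-1-i,n-1]$ when $\Delta(i)>n-1$. Consecutive intervals overlap, and they cover all coordinates because $N\ge n$. Since $e$ has no zero entry, the proportionality constants agree. ∎

**Lemma 4 (Feasibility near the Gaussian).** *For $c_2>0$, every real vector close to $(c_2,0,\dots,0)\in\mathbb R^{L-1}$ lists the cumulants of orders $2,\dots,L$ of a centered, finitely supported, non-Gaussian law.*

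*Proof.* Start from the Gaussian moments through order $2L+1$. Replace those of order at most $L$ by the moments determined by mean zero and the given cumulants. For a small change, the $(L+1)\times(L+1)$ Hankel matrix stays positive definite. Gauss quadrature then supplies a finitely supported law with these moments. Its variance is positive, so it is not Gaussian. ∎

**Lemma 5 (Real twins).** *Let $q$ be the real annihilator of real two-sided forward loadings, and let $1\le k\le n$. Let $u_*$ be a loading adjacent to $(1,0)$ on the real projective line. There exist:*

- *a real $q'\in yR_{n-1}$ with $n$ distinct real zeros, exactly $n-k$ of them shared with $q$, and with $q'(u_*)\ne0$;*
- *forward weights $c^0$, with $c^0_{j2}>0$ and all other entries zero, representing a vector $t^0$;*

*with the following property. If a real triple $(\tilde q,\tilde q',t)$ is close to $(q,q',t^0)$ and satisfies $x\mid\tilde q$, $y\mid\tilde q'$ and $t\in(\tilde q,\tilde q')^\perp$, then $t$ is a feasible twin.*

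*The same property holds with $q'=q$ and any positive variances when $q$ has $n$ distinct real zeros that include both axes.*

*Proof.* Choose two other loadings $u_a,u_b$. A real quadratic form that vanishes exactly on them has the same sign at $u_*$ and at $v_0=(1,0)$, by adjacency. Hence the expansion of $u_*u_*^\top$ in the basis

$$v_0v_0^\top,\qquad u_au_a^\top,\qquad u_bu_b^\top$$

has a positive first coefficient.

Give $u_*$ a small positive variance and every other loading variance one. The resulting covariance also has a representation with all variances positive on the support in which $v_0$ replaces $u_*$. Since three directions span the symmetric $2\times2$ matrices, this remains true after slightly moving $k-1$ of the shared directions. Let $q'$ annihilate the resulting support.

Simple real zeros move continuously under real perturbations. By Lemma 1(a), the linear map from weights to cumulants has constant rank as they move. By Lemma 1(b), a nearby $t$ therefore has real weights on each support that are close to weights with positive variances and no other nonzero entries. Lemma 4 makes these weights feasible. For each arrow, assign a direction off both axes to the direct slot. This last paragraph also proves the case $q'=q$. ∎

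## B Verification scope

The proofs are conventional and have not been machine-checked. Besides Gauss quadrature for positive definite Hankel matrices [Akhiezer, 1965], they use the following standard facts [Hartshorne, 1977, Bochnak et al., 1998].

- **(F1)** Projection along a projective variety maps closed sets to closed sets.
- **(F2)** If a morphism from an irreducible variety has one nonempty finite fiber, the closure of its image has the same dimension as the variety.
- **(F3)** If $C,C'$ are irreducible subvarieties of $V$, every component of $C\cap C'$ has dimension at least $\dim C+\dim C'-\dim V$.
- **(F4)** In a smooth irreducible variety defined over $\mathbb R$, a nonempty Euclidean-open set of real points is Zariski dense.

The introductory example can be checked by hand. For $r=2,3,4$, the rows $(t_{r,a}/(r-1)!)_{a=0}^r$ are

$$(120,60,120),\qquad(540,180,180,540),\qquad(2580,660,420,660,2580).$$

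Each row is symmetric. At order five, the end entries are $12660$ and $12900$.

## C Proofs of the main results

### Proof of Theorem 1

**1. The top block.** Here $h=n-1$. The $n$ evaluations on $R_m$ satisfy one relation $(w_j)_j$, unique up to a scalar, and all $w_j$ are nonzero. By Assumption 2, the kernel of $M_h(c)$ is spanned by the vector $e$ with $e_j=w_j/c_{jK}$. By Lemma 2, $t\in C^{\rm left}$ exactly when the other blocks also annihilate $e$.

**2. The lower blocks.** Let $1\le i\le m$. The relations among the evaluations on $R_{m-i}$ form a space of dimension $i+1$. It contains the vectors $(w_jg(u_j))_j$ with $g\in R_i$. These vectors also form a space of dimension $i+1$, so they are all the relations.

The block of cumulant order $K-i$ annihilates $e$ exactly when $(w_jc_{j,K-i}/c_{jK})_j$ is such a relation. This is (2).

**3. The real converse.** Take $w$ real, and let $q'\in yR_{n-1}$ be the real form with $\operatorname{ev}(q')=e$. Then $q'\in\mathcal A(t)$. The quadratic form

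$$f\mapsto t(f^2)=\sum_jc_{jK}f(u_j)^2$$

is definite on real forms of degree $m+1$, by the sign hypothesis and Lemma 1(a).

Suppose that $q'$ has a repeated or nonreal zero. Then $q'=(l_1^2+l_2^2)p$, where $l_1,l_2$ are real linear forms, not both zero, and $p\ne0$ is real of degree $m$. This gives

$$0=t(q'p)=t((l_1p)^2)+t((l_2p)^2),$$

contradicting definiteness. So $q'$ has $n$ distinct real zeros. None is vertical, because $e_{m+1}\ne0$. Lemma 1(b) gives the real two-sided reverse representation.

**4. Common shape.** Condition (2) becomes $g_i(\lambda_ju_j)=\kappa_{K-i}/\kappa_K$. For $i=1$, this puts the points on an affine line. Conversely, a line through the points misses the origin, because their directions are distinct. It therefore has the form $\{l=1\}$ with $l\in R_1$, and we may take $g_i=(\kappa_{K-i}/\kappa_K)\,l^i$. ∎

### Proof of Theorem 2

Membership in $\mathcal A(t)$ imposes $N$ linear equations. If $N<n$, these have nonzero solutions in both $xR_{n-1}$ and $yR_{n-1}$, so both image varieties equal $V$. Assume from now on that $N\ge n$. Call $k$ *admissible* if it satisfies (3), and note that $0$ and $n$ are admissible. Define $\chi_k$ by (4) for every $k$.

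**1. The image varieties and $Z_0$.** Choose a squarefree $q\in xyR_{n-2}$. Lemmas 2 and 3, with $k=0$, give a vector $t_0\in(q)^\perp$ with $\mathcal A(t_0)=\mathbb Cq$. Each of the three bundles in the proof of Lemma 1(d) has exactly one point over $t_0$. By (F2),

$$D:=\dim C^{\rm right}=\dim C^{\rm left}=\dim V-N+n-1,\qquad \dim Z_0=D-1.$$

**2. The strata cover the intersection.** Every $Z_k$ lies in both image varieties, by Lemma 1(d). Conversely, let $t$ lie in both. Choose nonzero $q,q'\in\mathcal A(t)$ with $x\mid q$ and $y\mid q'$. If $y\mid q$ or $x\mid q'$, then $t\in Z_0$. Otherwise their greatest common divisor $g$ is prime to $xy$. Then $A=q/g$ and $B=q'/g$ are as in Definition 5, for some $k\ge1$.

**3. Upper bounds on dimension.** Let $k\ge1$. The triples $([g],[A],[B])$ in Definition 5 form a nonempty open subset of a product of projective spaces of dimension $n+k-2$. By Lemma 1(c), the spaces $(gA,gB)^\perp$ form a vector bundle $\widetilde Z_k$ over this set, and

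$$\dim\widetilde Z_k=\dim V-2N+\Delta(h-k)+n+k-2=D-\chi_k.$$

Thus $Z_k$ is irreducible and $\dim Z_k\le D-\chi_k$.

**4. Only admissible strata can be components.** By Steps 2 and 3, every component is some $Z_k$. By (F3), its dimension is at least $D-(N-n+1)$. On the other hand,

$$\chi_k=(N-n+1)+\big(n-k-\Delta(h-k)\big).$$

Hence $k$ is admissible.

**5. Exact dimensions.** Let $k\ge1$ be admissible, and choose $g,A,B$ with $gAB$ squarefree. Use the zeros of $gA$ as loadings. Then $\operatorname{ev}(gB)$ has exactly $k$ nonzero entries. The kernel of $\operatorname{ev}$ on $R_n$ is $\mathbb CgA$, so Lemmas 2 and 3 give a vector $t_k$ with

$$\mathcal A(t_k)=\operatorname{span}(gA,gB).$$

Up to scalars, $gA$ is the only multiple of $x$ in this space, and $gB$ is the only multiple of $y$. So $\widetilde Z_k$ has exactly one point over $t_k$. By (F2), $\dim Z_k=D-\chi_k$.

**6. No admissible stratum contains another.** Let $k<k'$ be admissible. Consider the vectors $t$ for which $\mathcal A(t)$ contains a nonzero multiple of $x$ and a nonzero multiple of $y$ with a common factor of degree at least $n-k$. This set is closed by (F1), and it contains $Z_k$. It does not contain $t_{k'}$. Hence $Z_{k'}\not\subseteq Z_k$.

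Next,

$$\chi_{k'}-\chi_k=\Delta(h-k)-\Delta(h-k')-(k'-k)\ge0.$$

Indeed, if $k'\le h$, the difference of the two triangular numbers is a sum of $k'-k$ positive integers. If $k'>h$, admissibility forces $k'=n$, and the inequality is (3) for $k$.

An inclusion $Z_k\subseteq Z_{k'}$ would therefore be an equality, which we have just excluded. Together with Step 4, this proves the list of components.

**7. Real attainment.** For $k\ge1$, apply Lemma 5 with all forward slopes positive and $u_*=(0,1)$. The pair $(q,q')$ has the form $(gA,gB)$ of Definition 5. So a nonempty open set of real points of $\widetilde Z_k$ maps to feasible twins. By (F4), its image is Zariski dense in $Z_k$. For $k=0$, use the last clause of Lemma 5.

**8. An upper bound on $E^+_{m,L}$.** Exchanging $x$ and $y$ preserves every $Z_k$. It therefore suffices to consider $t\in E^+_{m,L}$ with a generic two-sided forward representation. Let $q$ be its annihilator, and take a nonzero $q'\in\mathcal A(t)\cap yR_{n-1}$.

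By Lemma 2, the vector $e=\operatorname{ev}(q')$ is nonzero and $M_h(c)e=0$. Since every $c_{jL}$ is nonzero, any set of at most $h$ columns of $M_h(c)$ is independent. Thus $|\operatorname{supp}e|>h$. This is impossible when $h\ge n$, that is, when $L\ge2m+3$.

Now let $h\le n-1$. The greatest common divisor of $q$ and $q'$ has degree $n-|\operatorname{supp}e|<n-h$. In $\mathbb P(xR_{n-1})\times\mathbb P(yR_{n-1})$, consider the open set of pairs whose greatest common divisor has degree at most $n-h$. Over this set, the spaces $(q,q')^\perp$ have constant codimension $2N$, so they form an irreducible vector bundle. The part over coprime pairs is dense in it. Hence $t\in Z_n$.

**9. Density of the exceptional sets.** Let $h\le n-1$, and take squarefree coprime forms $q\in xR_{n-1}$ and $q'\in yR_{n-1}$. The zeros of $q$ are two-sided forward loadings, and $e=\operatorname{ev}(q')$ has no zero entry.

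The forward weights of vectors in $(q,q')^\perp$ form the linear space $\{c:M(c)e=0\}$. No coordinate vanishes identically on this space. Weights of order below $n$ are free, and for block $i\le n-1$ we can use the proportionality weights of Lemma 3 on any $i+1$ indices. So a dense subset of $(q,q')^\perp$ lies in $E^+_{m,L}$. Such pairs are dense among coprime pairs, and with Step 8 this gives $\overline{E^+_{m,L}}=Z_n$.

Finally, at any order, a vector in $E_{m,L}\setminus E^+_{m,L}$ has a generic representation with a zero slope, so it lies in $Z_0$. Conversely, generic forward parameters with $\rho_1=0$ have dense image in $Z_0$. Their images have reverse representations by Lemma 1(d). This proves both formulas for $\overline{E_{m,L}}$. ∎

### Proof of Theorem 3

**1. Quadrature.** Put $\nu=\sum_j\alpha_j\delta_{z_j}$. The positive measure $z\,d\nu(z)$ has $m+2$ atoms. Its monic orthogonal polynomial $\omega$ of degree $m+1$ therefore has simple zeros $z'_1<\dots<z'_{m+1}$ in $(z_0,1)$. Put $z'_0=0$. Let $\ell_j$ be the Lagrange basis for these $m+2$ nodes, and set $\alpha'_j=\int\ell_j\,d\nu$.

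Divide a polynomial $f$ of degree at most $2m+2$ by $z\,\omega(z)$. The quotient has degree at most $m$, so its contribution to $\int f\,d\nu$ vanishes by orthogonality. The remainder interpolates $f$ at the nodes. This gives the Gauss–Radau identity

$$\sum_j\alpha_jf(z_j)=\sum_j\alpha'_jf(z'_j).\tag{5}$$

Taking $f=\ell_j^2$ shows that $\alpha'_j>0$, because $\ell_j$ has degree $m+1$ and cannot vanish at all atoms of $\nu$.

**2. Matching cumulants.** The first model has

$$t_{r,a}=(r-1)!\sum_j\alpha_j(1-z_j)^{r-a}z_j^a .$$

By (5), the second model has the same values for $r\le2m+2$. Rescale the sources by positive constants to put the loadings in the normalized form of Section 2.1. The forward slopes are $z_j/(1-z_j)$ for $j\le m$. The reverse slopes are $(1-z'_j)/z'_j$ for $j\ge1$. Each list is positive with distinct entries, and all weights are positive.

**3. Minimality.** These models agree at every order $L\le2m+2$. For $L\ge2m+3$, Theorem 2 gives $E^+_{m,L}=\emptyset$. ∎

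### Proof of Theorem 4

The letter $C$ denotes constants that do not depend on $\varepsilon$. It suffices to treat $\varepsilon=2^{-b}$ with $b$ a positive integer.

**1. Reduction to integer vectors.** Suppose that $t'\in C^{\rm left}$ lies within $\varepsilon$ of $t$. Choose $q'\in\mathcal A(t')\cap yR_{n-1}$ of norm one. The entries of $M(c)\operatorname{ev}(q')$ are the numbers $(t-t')(q'p)$, so they are $O(\varepsilon)$. By Lemma 2, the norm of $\operatorname{ev}(q')$ is bounded below.

Since $M(c)$ is real, taking a real or imaginary part gives a real $e$ with $\|e\|_\infty=1$ and $\|M(c)e\|\le C\varepsilon$. Round $2^be$ to the nearest integer vector $\xi$. As $c$ is bounded,

$$\|\xi\|_\infty=2^b,\qquad\|M(c)\xi\|\le C.\tag{6}$$

**2. One integer vector.** Sort the absolute values of the entries of $\xi$ as $\xi_{(1)}\ge\dots\ge\xi_{(n)}$. Put $b_j=\lceil\log_2\max(1,\xi_{(j)})\rceil$, so that $b=b_1\ge\dots\ge b_n\ge0$.

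In block $i$, fix all weights except those at the $\min(i,n)$ largest entries of $\xi$. The corresponding evaluations are independent. So (6) confines each remaining product $c_{j,n+i-1}\xi_j$ to an interval of bounded length. Different blocks use different weights, and the density and support are bounded. By Fubini's theorem, (6) has probability at most

$$C\,2^{-\sum_{j=1}^n b_j(h-j+1)_+}.$$

**3. Summation.** At most $C\,2^{b_2+\dots+b_n}$ vectors $\xi$ have a given profile $(b_j)$, because one entry must equal $\pm2^b$. Put $a_k=b_k-b_{k+1}$, with $b_{n+1}=0$. Formula (4) can be written as

$$\chi_k=1+\sum_{j=1}^k\big((h-j+1)_+-1\big).\tag{7}$$

Summation by parts and a union bound now give

$$P(2^{-b})\le C\sum_{a_1+\dots+a_n=b}2^{-\sum_k a_k\chi_k},\tag{8}$$

where the $a_k$ are nonnegative integers.

By (7), $\chi_k$ is concave in $k$, and $\chi_1=h$. If $h\le n$, then $\chi_n=N-m-1$. If $h>n$, then $\chi_k$ is strictly increasing and $N-m-1\ge\chi_n>h$. In both cases $\min_{k\ge1}\chi_k=\beta$, and the minimizer is unique when $h\ne N-m-1$.

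The sum in (8) has at most $(b+1)^{n-1}$ terms, each at most $2^{-\beta b}$. When the minimizer is unique, summing geometric series in the other $a_k$ gives $O(2^{-\beta b})$. This proves the first clause.

**4. Top cumulants bounded away from zero.** If $h\ge n$, the top block is injective, uniformly in $c$. Then (6) fails for large $b$.

If $h<n$, the inverses of the $h\times h$ submatrices of the top block are uniformly bounded. So (6) implies $\xi_{(1)}\le C(1+\xi_{(h+1)})$, and hence $a_1+\dots+a_h\le C$. Also $\chi_k>\chi_n$ for $h<k<n$. Restricting (8) to these profiles gives $O(2^{-\chi_nb})$, which proves the second clause.

**5. Lower bounds.** Suppose that a ball of feasible weights is centered on a smooth submanifold of codimension $\chi$ whose points represent feasible twins. The $\varepsilon$-neighborhood of this submanifold in the ball has volume at least a constant times $\varepsilon^\chi$. Since $t$ is linear in $c$, the required probability has the same lower bound. We construct two such submanifolds. In both cases, weights near $c^0$ are feasible by Lemma 4.

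First apply Lemma 5 with $k=1$. The vector $\operatorname{ev}(q')$ is supported on the index of $u_*$. So $M(c)\operatorname{ev}(q')=0$ says that this source has zero weights at orders $n,\dots,L$. This defines a linear space of codimension $h$, and its points near $c^0$ represent feasible twins.

Next let $h\le n-1$, and apply Lemma 5 with $k=n$. Consider the real pairs $(c,[e])$ for which $M(c)e=0$ and $e$ has no zero entry. For each such $e$, the $N$ equations on $c$ are independent. The pairs therefore form a vector bundle of dimension $n(L-1)-N+n-1$.

In the fiber over $e=\operatorname{ev}(q')$, the weights with $\operatorname{rank}M(c)=n-1$ are dense and open, by Lemma 3. So are the weights with no zero entry, by Step 9 of the proof of Theorem 2. Choose $c^*$ near $c^0$ with both properties. Projection to $c$ is an immersion at $(c^*,[e])$, because $M(c^*)\dot e=0$ forces $\dot e\in\mathbb Re$. Its local image has codimension $N-m-1$ and represents feasible twins. On a small ball around $c^*$, the top cumulants are bounded away from zero.

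These two constructions cover both exponents. Indeed, $N-m-1<h$ can occur only if $h\le n-1$, since $h\ge n$ gives $N-h=\Delta(h-1)\ge m+1$. ∎

### Proof of Theorem 5

**1. Orders at most $m+2$.** Choose $n-1$ distinct real directions outside the forward support, one of them horizontal. Let $p$ be a real form of degree $n-1$ that vanishes exactly on them.

If $L=n$, then for every linear form $l$,

$$t(pl)=l(w),\qquad w=\sum_jc_{jn}\,p(u_j)\,u_j .$$

The linear map $c\mapsto w$ is onto $\mathbb R^2$. So, outside finitely many hyperplanes of weights, $w$ lies on none of the chosen lines and is not vertical. Take a real $l\ne0$ with $l(w)=0$. Then $pl\in\mathcal A(t)$ has $n$ distinct real zeros. If $L<n$, any further nonvertical direction serves in place of $w$.

By Lemma 1(b), $t$ has a real two-sided reverse representation with weights $d_{jr}$. Replace every $d_{j2}$ by a large number $\lambda$. After standardization, the higher cumulants are $d_{jr}\lambda^{-r/2}$, so Lemma 4 makes the new weights feasible. Let $\Sigma$ be the forward covariance. For large $s$, the matrix

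$$\Sigma+sI-\lambda\sum_jv_jv_j^\top$$

is positive definite. Gaussian noise with this covariance completes a noisy reverse model that matches the noisy forward model. So the parameter is not robustly separated.

**2. A witness at order $m+3$.** Let $q$ be the real annihilator of the forward loadings. Then $q(1,\mathrm i)\ne0$, and we put $\zeta=\mathrm i/q(1,\mathrm i)$. The functional

$$\phi(f)=\operatorname{Re}\big(\zeta f(1,\mathrm i)\big)$$

on real forms of degree $n$ vanishes at $q$. Hence $\phi(f)=\sum_jw_jf(u_j)$ for some real numbers $w_j$.

The second coordinates $u_{j2}$ are nonzero by Assumption 1. Set $c_{j2}=1$ and $c_{j,n+1}=\eta w_j/u_{j2}$, and let all other weights be zero. For small $\eta>0$, this point has a neighborhood of feasible weights, by Lemma 4. It satisfies $t(yf)=\eta\,\phi(f)$ for every real $f$ of degree $n$.

**3. Exclusion on a neighborhood.** Gaussian noise does not affect cumulants of order $n+1$. A matching noisy reverse model would therefore supply a nonzero real form $p$ of degree $n-1$, with only real zeros, such that

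$$t(y\,p\,x)=t(y\,p\,y)=0.\tag{9}$$

At the witness, (9) says that $\zeta p(1,\mathrm i)$ has zero real and imaginary parts. This is impossible, since all zeros of $p$ are real.

The real forms of degree $n-1$ and norm one with only real zeros form a compact set. So (9) has no solution for any weights in a neighborhood of the witness. All these weights are robustly separated. ∎
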